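\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bz}{\mathbf z}

\begin{document}

\title{Separating Dependency Networks from\\ All Models with Computable Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dependency network learns one conditional distribution per variable and generates data by pseudo-Gibbs sampling. Its model distribution has no closed form, and it has been unclear what is gained by giving one up. This paper proves a superpolynomial gain under the SXDH assumption of pairing-based cryptography. For every $\gamma>0$ we construct strictly positive, bounded-degree Markov networks on $n$ variables that a dependency network learns in polynomial time from $n^{1+\gamma}$ samples. The learned sampler converges in $n^{1+\gamma}$ steps from every initial state. In contrast, every model with computable probabilities that is learned in polynomial time has total variation error $1-o(1)$ and KL error at least $n^{1-\gamma}$, even if the learner is given the true network. This covers Bayesian networks of unbounded in-degree and autoregressive models in every order. The same excess loss holds for variational likelihood bounds, such as those used to train diffusion models. The construction also shows that rapid mixing does not imply approximate counting: the Gibbs sampler of a sparse Markov network can mix in nearly linear time while its partition function is hard to approximate within a factor $\exp(n^{1-\gamma})$.
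\end{abstract}

\noindent\textbf{Keywords:} Graphical models, Dependency networks, Pseudo-Gibbs sampling, Mixing time, Partition function, Hardness of learning

\section{Introduction}
The aim of this paper is to determine whether dependency networks \citep{heckerman} can efficiently learn distributions that models with computable likelihoods cannot.

There are two ways to build a joint distribution from regressions. A Bayesian network or an autoregressive model predicts each variable from its predecessors. The product of the predictions is a normalized probability, and sampling takes one pass. A dependency network, following \citet{besag}, predicts each variable from all the others. No order has to be found, but the joint distribution is defined only as the limit of a Markov chain.

\citet{takabatake} analyze this chain by information geometry. They bound the full conditional divergence between the true and the model distributions, and they prove consistency for a fixed number of variables. They regard nodewise learning as the advantage of dependency networks and the missing closed form as the main obstacle to their analysis.

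There is a natural reason to doubt that the advantage is more than polynomial. A dependency network is useful as a generator only if its chain mixes rapidly, and rapidly mixing chains are the standard tool for computing partition functions \citep{jvv,svv}. One might therefore expect that whenever a dependency network works, a normalized model could also have been learned. The known reductions, however, need samplers for clamped or tempered versions of the target as well. We show that rapid mixing for the target alone is not enough.

Our contributions are as follows. The hardness statements assume SXDH (Section~\ref{sec:group}); everything else is unconditional.
\begin{enumerate}
\item We convert any efficiently computable Lipschitz energy into a bounded-degree Markov network. The conversion preserves the partition function up to a factor known within a constant, and the mixing rate up to a polynomial (Theorem~\ref{thm:local}).
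\item We construct bounded-degree Markov networks whose Gibbs sampler mixes in $n^{1+\gamma}$ steps and whose log-partition function is hard to approximate within $n^{1-\gamma}$ (Theorem~\ref{thm:count}).
\item We prove that dependency networks learn these distributions from nearly linearly many samples, while every efficiently learned likelihood-based model loses $n^{1-\gamma}$ nats (Theorem~\ref{thm:main}). The uniform distribution loses only $O(n)$, so the exponent is nearly the largest possible.
\item We show that, on these networks, no efficient method answers conditional queries accurately for typical evidence (Theorem~\ref{thm:inference}).
\end{enumerate}

Section~\ref{sec:dn} defines the models being compared. Section~\ref{sec:construction} constructs the networks. Sections~\ref{sec:learning} and~\ref{sec:inference} treat learning and inference, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} summarizes the results and their limits. All proofs appear in the Appendix.

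\section{Dependency Network}\label{sec:dn}
We follow the notation of \citet{takabatake}. The variables are $X=\{X_i\}_{i=0}^{n-1}$, and here each takes two or three values. We write $X_J$ for the variables indexed by $J$ and $X_{-i}$ for those other than $X_i$. The true distribution is $p^*$, and $p^D$ is the empirical distribution of $N$ independent samples from it. Expectation under $p$ is $\langle\cdot\rangle_p$. Entropy, Kullback--Leibler divergence and total variation distance are $H$, $KL$ and $TV$, and logarithms are natural unless a base is shown. The Hamming distance is $|z-z'|$. An algorithm is \emph{efficient} if it is randomized and runs in polynomial time. A quantity is \emph{negligible} if it decays faster than every inverse polynomial.

\subsection{Nodes and Pseudo-Gibbs Sampling}
Node $i$ of a dependency network holds an information source $Y_i(X_{-i})$ and a table $\theta_i(X_i\mid Y_i)$. One step of pseudo-Gibbs sampling with random scan picks $i$ uniformly and redraws $X_i$ from this table. We write $p^t$ for the distribution after $t$ steps and $\pi$ for its limit, which exists and is unique when the tables are positive.

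A Markov network is a product $w(x)$ of positive local factors. Its partition function is $Z(w)=\sum_xw(x)$, and its distribution is $w/Z(w)$. Using the full conditionals of this distribution as tables gives genuine Gibbs sampling. The \emph{mixing time} is the number of steps after which this chain is within $1/4$ of its limit in total variation, from every initial state.

Let $\cM(n,b,\delta,\tau)$ be the class of positive distributions on $n$ variables such that
\begin{itemize}
\item each full conditional depends on at most $b$ other variables,
\item all full conditional probabilities are at least $\delta$, and
\item the mixing time is at most $\tau$.
\end{itemize}

\subsection{Models with Likelihoods}
We compare dependency networks with two classes of models. Neither restricts the architecture.
\begin{description}
\item[Explicit model:] a circuit that computes rational numbers $q(x)\ge0$ with $\sum_xq(x)=1$.
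\item[Variational model:] a circuit that computes a loss $\ell(x;\xi)$ from $x$ and random bits $\xi$, where $|\ell|$ is bounded by a polynomial in $n$ and the mean loss $\bar\ell(x)=\mathbb E_\xi\,\ell(x;\xi)$ satisfies $\sum_xe^{-\bar\ell(x)}\le1$.
\end{description}
Explicit models include Bayesian networks of any in-degree whose conditionals are computed by circuits. They therefore include autoregressive models in any order, even an order that depends on the values already generated.

Variational models include any bounded estimator of a negative evidence lower bound. The \emph{excess loss} of such a model is
\[
\langle\bar\ell(X)\rangle_{p^*}-H(p^*),
\]
which is nonnegative by Gibbs' inequality. For a masked diffusion model, $\xi$ is a random order and $\ell$ is the autoregressive loss in that order. The excess loss is then the summed KL error of the denoiser.

We can now state the question precisely.
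\begin{quote}
\textbf{Question.}\quad Suppose that $p^*\in\cM(n,b,\delta,\tau)$, with $b$ constant and $1/\delta$ and $\tau$ polynomial in $n$. A dependency network then learns to sample $p^*$ efficiently (Theorem~\ref{thm:learn}). Can an accurate explicit or variational model also be learned efficiently?
\end{quote}

\section{Rapid Mixing with a Hidden Partition Function}\label{sec:construction}
We start from a group that is easy to walk on and to recognize, but whose size is hidden. We embed it as the set of minima of an energy function with no other local minima, and then make that energy local.

Mixing will be controlled by a Poincar\'e inequality. For positive weights $w$ on a product space and a real function $h$, let
\[
\cV_w(h)=\min_{u\in\mathbb R}\sum_xw(x)(h(x)-u)^2,\qquad
\cE_w(h)=\sum_{x\sim x'}\min\{w(x),w(x')\}(h(x)-h(x'))^2.
\]
The second sum runs over \emph{edges}, that is, unordered pairs that differ in exactly one coordinate. The \emph{Poincar\'e constant} $\kappa(w)$ is the least number such that $\cV_w(h)\le\kappa(w)\cE_w(h)$ for all $h$. It does not change when $w$ is rescaled.

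\subsection{A Group of Hidden Size}\label{sec:group}
A bilinear group with security parameter $\lambda$ consists of cyclic groups $G_1,G_2,G_T$ whose order is a $\lambda$-bit prime $P$, generators $g_1\in G_1$ and $g_2\in G_2$, and a nondegenerate bilinear map $e\colon G_1\times G_2\to G_T$. Elements have unique encodings of polynomial length. Membership, the group operations and $e$ are computable in deterministic polynomial time. We use the following standard assumption; see, for example, \citet{grothsahai}.
\begin{description}
\item[SXDH assumption:] There is an efficient procedure that generates bilinear groups with the following property. For $j=1,2$ and uniform $u,v,v'\in\mathbb Z_P$, no efficient algorithm distinguishes $(g_j^u,g_j^v,g_j^{uv})$ from $(g_j^u,g_j^v,g_j^{v'})$ with non-negligible advantage.
\end{description}

For a matrix $A$ over $\mathbb Z_P$, let $[A]_j$ be the matrix with entries $g_j^{A_{kl}}$. A \emph{key of type $(r,s)$} consists of a bilinear group together with $[K]_1$ and $[M]_2$, where the pair $K\in\mathbb Z_P^{3\times2}$, $M\in\mathbb Z_P^{2\times3}$ is uniform subject to
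\[
\operatorname{rank}K=r,\qquad\operatorname{rank}M=s,\qquad MK=0.
\]
We call keys of type $(1,2)$ \emph{small} and keys of type $(2,1)$ \emph{large}. A key defines the group
\[
S=\{[v]_1\mid v\in\mathbb Z_P^3,\ Mv=0\}.
\]
Its list of \emph{generators} consists of the $D=4\lambda$ elements $[\pm2^ik]_1$, where $0\le i<\lambda$ and $k$ is a column of $K$.

\begin{theorem}\label{thm:group}
For small keys $|S|=P$, and for large keys $|S|=P^2$. In both cases, membership in $S$ can be tested and the generators computed in polynomial time from the key, and every element of $S$ is the product of a sublist of the generators. Under SXDH, no efficient algorithm distinguishes small from large keys with non-negligible advantage.
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

From now on every key is small or large. The membership test is essential. Without it, the cosets of $S$ would look like $S$ itself and would trap the sampler.

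\subsection{An Energy without Traps}
There are a constant $\epsilon_0>0$ and binary codes of linear length that can be encoded, and decoded from an $\epsilon_0$ fraction of errors, in polynomial time \citep{spielman}. Let $\Enc$ be such a code for elements of $G_1^3$. Write its length as $a/2$, and put $c=\lceil2/\epsilon_0\rceil$.

The \emph{hub} of $x\in S$ is the point $(\Enc(x),\Enc(x))\in\{0,1\}^a$. For each generator $g$, two \emph{spokes} leave this hub. The right spoke is the path that rewrites the right half into $\Enc(xg)$, one bit at a time from left to right. The left spoke does the same to the left half. Let $\Gamma$ be the set of all points on spokes, and let $z_0$ be the hub of the identity. Define
\begin{equation}\label{eq:U}
U(z)=\min\{c\cdot\dist(z,\Gamma),\ |z-z_0|\}.
\end{equation}
The first term draws nearby points to $\Gamma$. The second takes over before decoding fails, and draws all remaining points to $z_0$.

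\begin{theorem}\label{thm:energy}
The function $U\colon\{0,1\}^a\to\{0,\dots,a\}$ is computable in polynomial time from the key, and changes by at most $c$ when one bit is flipped. If $0<\beta\le1/(4a)$, the weights $\mu(z)=\beta^{U(z)}$ satisfy
\[
|S|\le Z(\mu)\le3aD|S|,\qquad\kappa(\mu)\le10a^2D^3.
\]
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

\subsection{Making the Energy Local}
The usual way to embed a circuit in a Markov network adds one variable and one strong constraint per gate. This destroys mixing, because flipping an input invalidates many gates at once. We instead share the energy among $a$ replicas of the input, so that no single computation carries much weight. Each computation can then be erased and redone at polynomial cost.

Let $U\colon\{0,1\}^a\to\{0,\dots,a\}$ be any function that changes by at most $c$ when one bit is flipped. Suppose it is computed by a circuit with gates $1,\dots,L$ in topological order. At a constant-factor cost in size, we may assume that each gate reads at most two inputs or earlier gates, and that each input or gate is read by at most two gates. Distinct gates $o_j$, $0\le j\le\log_2a$, hold the binary digits of $U$. Given a rational $\rho\in(0,1)$, set
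\[
\beta=\rho^a,\qquad W=\frac{2aL}{\beta},\qquad\eta=\frac{\beta^c}{16a^2L^3W}.
\]

A \emph{tape} is a string $y\in\{0,1,\bot\}^L$, where $\bot$ means blank. Given an input $z$, cell $t$ is \emph{faulty} if it is not blank and at least one of the following holds:
\begin{itemize}
\item $t>1$ and cell $t-1$ is blank;
\item gate $t$ reads a gate whose cell is blank;
\item $y_t$ differs from the value of gate $t$ on the bits of $z$ and $y$ that it reads.
\end{itemize}
The weight of the tape is
\begin{equation}\label{eq:tape}
\psi_z(y)=\eta^{\#\text{faulty cells}}\cdot W^{\mathbf 1(y_L\ne\bot)}\prod_j\rho^{2^j\mathbf 1(y_{o_j}=1)}.
\end{equation}
The variables of the network are replicas $z^1,\dots,z^a\in\{0,1\}^a$ and tapes $y^1,\dots,y^a$. Its weight is
\begin{equation}\label{eq:w}
w=\prod_{k=1}^a\psi_{z^k}(y^k)\prod_{k=2}^a\eta^{|z^k-z^{k-1}|}.
\end{equation}

\begin{theorem}\label{thm:local}
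Eq.~\eqref{eq:w} defines a Markov network on $a(a+L)$ variables. Each of its full conditionals depends on at most $12$ other variables and has entries at least $\eta^6/3$. With $\mu(z)=\beta^{U(z)}$,
\[
W^aZ(\mu)\le Z(w)\le4W^aZ(\mu),\qquad
\kappa(w)\le\mathrm{poly}(a,L,1/\beta)\,(1+\kappa(\mu)),
\]
where the polynomial depends only on $c$.
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

\subsection{Sampling without Counting}
We apply Theorem~\ref{thm:local} to Eq.~\eqref{eq:U} and take polynomially many independent copies of the resulting network. This gives the main result of the section.

\begin{theorem}\label{thm:count}
Fix $\gamma\in(0,1)$. From a key one can compute in polynomial time a rational number $Z_0$ and a Markov network $w$ on $n\ge\lambda$ variables, where $n$ depends only on $\lambda$, such that for all large $\lambda$:
\begin{enumerate}
\item $w/Z(w)\in\cM(n,12,n^{-\gamma},n^{1+\gamma})$;
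\item $\log Z(w)\le\log Z_0-n^{1-\gamma}$ if the key is small;
\item $\log Z(w)\ge\log Z_0+n^{1-\gamma}$ if the key is large.
\end{enumerate}
Consequently, under SXDH, no efficient algorithm estimates $\log Z(w)$ with error less than $n^{1-\gamma}$ and success probability $2/3$ on all of these networks.
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

Some complexity assumption is necessary. For $p^*=w/Z(w)$ we have $\log Z(w)=H(p^*)+\langle\log w\rangle_{p^*}$, and the last term can be estimated by sampling. The entropy of a samplable distribution can be estimated efficiently if all problems with statistical zero-knowledge proofs are easy \citep{gv}.

\section{Learning}\label{sec:learning}
\subsection{Learning a Dependency Network}
We use the cost function of \citet{takabatake}, with the projections $Y_i=X_J$ as candidate information sources. Node $i$ chooses a set $J\not\ni i$ with $|J|\le b$ that minimizes
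\begin{equation}\label{eq:cost}
H(p^D(X_i\mid X_J))+\frac{k_J\log N}{2N},
\end{equation}
where $k_J\le2\cdot3^b$ is the number of free parameters of the table. It then sets $\theta_i=p^D(X_i\mid X_J)$. For fixed $b$, exhaustive search takes time polynomial in $n$ and $N$.

\begin{theorem}\label{thm:learn}
For every $b$ there is a constant $C_b$ with the following property. Let $p^*\in\cM(n,b,\delta,\tau)$ with $n\ge2$, let $\varepsilon,\alpha\in(0,1)$, and put $T=\lceil\tau\rceil\lceil\log_2(2/\varepsilon)\rceil$. Suppose that
\[
\frac{N}{\log(nN/\alpha)}\ge\frac{C_bT}{\delta^{4b+2}\varepsilon^2}.
\]
Then, with probability at least $1-\alpha$, the learned tables are positive and $TV(p^t,p^*)\le\varepsilon$ for every initial state and every $t\ge T$. In particular, $TV(\pi,p^*)\le\varepsilon$.
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

The learned tables need not be compatible with any joint distribution. The argument is of a standard kind, and we include it to make the separation complete.

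\subsection{The Separation}
The next theorem is the main result of the paper. It answers the question of Section~\ref{sec:dn} in the negative.

\begin{theorem}\label{thm:main}
Assume SXDH and fix $\gamma,\varepsilon\in(0,1)$. Let $p^*=w/Z(w)$, where $w$ is obtained from a random small key by Theorem~\ref{thm:count} with exponent $\gamma/60$.
\begin{enumerate}
\item For all large $\lambda$, train a dependency network by Eq.~\eqref{eq:cost}, with $b=12$, on $\lceil n^{1+\gamma}\rceil$ samples. With probability at least $1-1/n$, it satisfies $TV(p^t,p^*)\le\varepsilon$ for every initial state and every $t\ge n^{1+\gamma}$.
\item Let an efficient algorithm receive $w$ and any polynomial number of samples, and always output an explicit model $q$. Then $\mathbb E[1-TV(q,p^*)]$ is negligible, and $KL(p^*\|q)\ge n^{1-\gamma}$ except with negligible probability.
\item If the algorithm instead always outputs a variational model, then its excess loss is at least $n^{1-\gamma}$ except with negligible probability.
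\end{enumerate}
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

The reason is that a normalized model with low loss certifies an upper bound on the entropy. Large keys have high entropy, so such a model would reveal that the key is small. A dependency network certifies nothing of the kind.

Part~2 also applies to an algorithm that first trains a dependency network and then tries to convert it. Hence a positive, sparse, rapidly mixing dependency network cannot in general be converted efficiently into a closed form, even approximately.

\section{Inference with Clamped Variables}\label{sec:inference}
Conditional pseudo-Gibbs sampling clamps the evidence and updates the other nodes. \citet{takabatake} observe that it may be inaccurate for rare evidence, where errors in the tables receive little weight. There is a second obstruction, which remains when the tables are exact and the evidence is typical.

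\begin{theorem}\label{thm:inference}
In the setting of Theorem~\ref{thm:main}, let an efficient algorithm receive $w$ and choose an order of the variables. Given evidence $x_{<i}$ on the first $i$ variables in that order, let it return a distribution $\hat p_i$ for the next one. Except with negligible probability over $w$ and the order,
\[
\frac1n\sum_{i=0}^{n-1}\mathbb E\,TV\bigl(\hat p_i,\ p^*(X_i\mid x_{<i})\bigr)\ge n^{-2\gamma},
\]
where the expectation is over $x\sim p^*$ and the randomness of the answers.
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

Thus no polynomial number of clamped sampling steps brings the error below $n^{-2\gamma}$, although the unclamped chain mixes in nearly linear time.

\section{Related Work}\label{sec:related}
Polynomial-time learning of bounded-degree Markov networks from local statistics is due to \citet{akn} and \citet{bms}. \citet{khr} relate the statistical efficiency of score matching and pseudo-likelihood to functional inequalities, and \citet{klv} prove guarantees for samplers built from learned conditionals. Theorem~\ref{thm:learn} belongs to this line of work.

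\citet{kearns} introduced the distinction between learning a generator and learning an evaluator. \citet{lin} show that energy-based models can express distributions that left-to-right models cannot. \citet{pabbaraju} exhibit an exponential family for which score matching is efficient while the likelihood is intractable. Neither result provides an efficient sampler for the hard distributions. \citet{risteski} construct Ising models whose parameters can be learned but for which no sampler can be. In our setting the learned Gibbs sampler succeeds, and only normalization is hard.

The closest results concern diffusion models. \citet{ghio} use methods of statistical physics to predict regimes of spin glasses in which Markov chains succeed while flows, diffusions and autoregressive samplers fail. \citet{montanari} give samplable distributions whose denoisers are intractable under a conjectured information--computation gap. These results address particular denoising paths. Theorem~\ref{thm:main} covers all normalized models at once, rests on a standard cryptographic assumption, and comes with a proof of rapid mixing.

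Sampling yields approximate counting for self-reducible problems \citep{jvv} and along annealing schedules \citep{svv}. It is classical that a samplable distribution can hide its entropy; see \citet{gv} and, for Markov chains specified by circuits, the related results of \citet{bbm}. Those constructions do not supply a local unnormalized density. To our knowledge, Theorem~\ref{thm:count} is the first hardness result for the partition function of sparse Markov networks whose Gibbs sampler mixes rapidly from every state.

Several ingredients are borrowed. Hiding the rank of a matrix in the exponent is standard in cryptography \citep{bhho,pw}. Embedding a graph by rewriting one codeword while another stays intact follows \citet{rubinstein}. Circuits were embedded in Markov networks by \citet{bmv}, and erasing a computation in reverse order goes back to \citet{bennett}. The chain of replicas resembles the Suzuki--Trotter decomposition \citep{suzuki}. Our path arguments use the comparison method of \citet{dsc}.

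\section{Conclusion}\label{sec:conclusion}
Under SXDH, there are sparse positive Markov networks that nodewise regression and pseudo-Gibbs sampling learn efficiently, and on which every efficiently learned normalized model fails. On these networks, giving up the closed form is necessary for efficient learning. The same networks separate rapid mixing from approximate counting.

The result has limits. The networks are artificial, and their conditional probabilities are bounded below by $n^{-\gamma}$ rather than by a constant. The lower bounds concern finding a model with a classical algorithm, not the existence of a small one. For variational models they concern the training loss, since a latent-variable sampler could simply run the Gibbs chain. We claim no advantage over Markov networks used without their partition function. Whether the separation holds for Ising models with constant couplings, or under a post-quantum assumption, is left open.

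\appendix
\section*{Appendix}
We use two standard facts. First, if the ratio $w'/w$ varies by at most a factor $A$, then $\kappa(w')\le A\kappa(w)$. Second, if $x_0,\dots,x_l$ is a path, then
\[
(h(x_0)-h(x_l))^2\le l\sum_{j=1}^l(h(x_{j-1})-h(x_j))^2.
\]
We also need a lemma that reduces a Poincar\'e inequality to a subset into which the rest of the space drains.

\begin{lemma}\label{lem:drain}
Let $w$ be positive weights on a finite set $\Omega$, and let $\Omega_0\subseteq\Omega$. Suppose that $\phi\colon\Omega\setminus\Omega_0\to\Omega$ satisfies $\sum_{x:\phi(x)=y}w(x)\le w(y)/4$ for all $y$. Then $w(\Omega)\le\frac43w(\Omega_0)$, and for all $h$ and $u\in\mathbb R$,
\[
\sum_{x\in\Omega}w(x)(h(x)-u)^2\le2\sum_{x\in\Omega_0}w(x)(h(x)-u)^2+4\sum_{x\notin\Omega_0}w(x)\bigl(h(x)-h(\phi(x))\bigr)^2.
\]
\end{lemma}
\begin{proof}
Summing the hypothesis over $y$ gives $w(\Omega\setminus\Omega_0)\le w(\Omega)/4$. Call the three sums in the display $A$, $A_0$ and $B$. Then
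\[
A\le A_0+2B+2\sum_{x\notin\Omega_0}w(x)\bigl(h(\phi(x))-u\bigr)^2\le A_0+2B+A/2.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:group}}
When $r+s=3$, the column space of $K$ equals $\ker M$. Hence $|S|=P^r$. Every $v\in\ker M$ is a combination of the two columns of $K$, and writing the coefficients in binary expresses $[v]_1$ as the product of a sublist of the generators. A triple $(x_1,x_2,x_3)\in G_1^3$ lies in $S$ exactly when $\prod_je(x_j,g_2^{M_{ij}})=1$ for $i=1,2$.

Given $(g_j^u,g_j^v,g_j^{v'})$, choose uniform invertible $2\times2$ matrices $Q,Q'$ and compute $[A]_j$ for
\[
A=Q\begin{pmatrix}1&u\\v&v'\end{pmatrix}Q'.
\]
If $v'=uv$, then $A$ is uniform of rank one. If $v'$ is uniform, then $A$ is within $1/P$ in total variation of a uniform matrix of rank two. Under SXDH, therefore, $[A]_j$ does not reveal whether a uniform $A$ has rank one or two.

A key of type $(r,1)$ can be generated as follows. Choose $M$ uniformly of rank one, let the columns of $F\in\mathbb Z_P^{3\times2}$ be a basis of $\ker M$, and set $K=FA$ with $A$ uniform of rank $r$. The key is computable from $M$ and $[A]_1$. Hence types $(2,1)$ and $(1,1)$ are indistinguishable.

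Likewise, a key of type $(1,s)$ is obtained by choosing $K$ uniformly of rank one and setting $M=AF'$, where the rows of $F'$ are a basis of the left kernel of $K$ and $A$ is uniform of rank $s$. This key is computable from $K$ and $[A]_2$. Hence types $(1,1)$ and $(1,2)$ are indistinguishable. \qed

\subsection*{Proof of Theorem~\ref{thm:energy}}
Both terms of Eq.~\eqref{eq:U} change by at most $c$ under a flip, and so does their minimum.

\emph{Computation.} Decode both halves of $z$ and discard results that are not in $S$. List the spokes of the at most two remaining hubs, and let $d$ be the distance from $z$ to these spokes, with $d=\infty$ if there are none. Then $d\ge\dist(z,\Gamma)$.

Suppose that $\dist(z,\Gamma)\le a/c$. A nearest point of $\Gamma$ lies on a spoke of some $x$, so one of its halves is $\Enc(x)$. Since $a/c\le\epsilon_0a/2$, the corresponding half of $z$ decodes to $x$. Thus $d=\dist(z,\Gamma)$. If instead $\dist(z,\Gamma)>a/c$, then both $cd$ and $c\cdot\dist(z,\Gamma)$ exceed $a\ge|z-z_0|$. In either case $U(z)=\min\{cd,|z-z_0|\}$.

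\emph{Partition function.} Since $z_0\in\Gamma$, the zeros of $U$ are exactly the points of $\Gamma$. For $z\notin\Gamma$, let $\phi(z)$ be one step towards a nearest point of $\Gamma$ or towards $z_0$, according to which term attains the minimum. Then $U(\phi(z))\le U(z)-1$. Each point has at most $a$ preimages and $a\beta\le1/4$, so Lemma~\ref{lem:drain} applies with $\Omega_0=\Gamma$. There are $2D|S|$ spokes, each with at most $a$ points. Hence $|S|\le Z(\mu)\le\frac43\cdot2aD|S|$.

\emph{Poincar\'e constant.} Fix $h$ and write $\cE=\cE_\mu(h)$. For a spoke $\sigma$, let $e_\sigma$ be the sum of the squared increments of $h$ along it. An edge of a spoke has weight one, and its unchanged half determines the hub. Each edge thus lies on at most $D$ spokes, and $\sum_\sigma e_\sigma\le D\cE$.

Let $u(x)$ be the value of $h$ at the hub of $x$, and let $\bar u$ be the mean of $u$ over $S$. The right spoke for $(x,g)$ and the left spoke for $(xg,g^{-1})$ both end at $(\Enc(x),\Enc(xg))$. Together they join the two hubs in at most $a$ steps, and each spoke occurs in one such pair. Therefore
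\[
\sum_g\sum_{x\in S}(u(x)-u(xg))^2\le aD\cE.
\]
Writing each $s\in S$ as the product of a sublist of the generators gives
\[
\sum_x(u(x)-\bar u)^2=\frac1{2|S|}\sum_{s,x\in S}(u(x)-u(xs))^2
\le\frac D2\sum_{g,x}(u(x)-u(xg))^2\le\frac{aD^2}2\cE.
\]
If $z$ lies on a spoke $\sigma$ of $x$, then $(h(z)-\bar u)^2\le ae_\sigma+2(u(x)-\bar u)^2$. Summing over all points of all spokes,
\[
\sum_{z\in\Gamma}(h(z)-\bar u)^2\le a^2D\cE+2a^2D^3\cE\le3a^2D^3\cE.
\]
The edges $\{z,\phi(z)\}$ are distinct and satisfy $\mu(z)\le\mu(\phi(z))$, so the last sum in Lemma~\ref{lem:drain} is at most $\cE$. Hence $\cV_\mu(h)\le(6a^2D^3+4)\cE$. \qed

\subsection*{Proof of Theorem~\ref{thm:local}}
\emph{Locality.} The fault factor of a cell involves at most four variables. A cell appears in at most four fault factors: its own, that of the next cell, and those of two readers. It also appears in at most two unary factors. A replica bit appears in at most two fault factors and two factors linking it to adjacent replicas. Each variable therefore has at most $12$ neighbors and lies in at most six factors. The values of any one factor differ by a ratio of at most $1/\eta$, so all full conditional probabilities are at least $\eta^6/3$.

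\emph{Step 1: one tape.} Fix $z$. The \emph{parent} of a tape is obtained by erasing its last non-blank cell. This makes the set of tapes a tree of depth at most $L$, rooted at the blank tape, which we also denote by $\bot$. Let $t_0$ be the last non-blank position of a tape $y$, with $t_0=0$ for the root. The descendants of $y$, including $y$ itself, are the tapes that agree with $y$ up to position $t_0$. They have the same faults as $y$ up to that position.

Consider a descendant with $j$ further faults. A non-blank cell that is not faulty has a forced value, and it either is cell $1$ or follows a non-blank cell. The descendant is therefore determined by the positions and values of its $j$ further faulty cells, together with the lengths of the runs of non-blank, non-faulty cells that follow $t_0$ and each of those cells. There are at most $(2L)^j(L+1)^{j+1}$ choices. Since $2L(L+1)\eta\le1/2$,
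\begin{equation}\label{eq:faults}
\sum_{j\ge1}(2L)^j(L+1)^{j+1}\eta^j\le16L^3\eta\le1/W.
\end{equation}

The tapes without faults are the $L+1$ prefixes of the correct computation. The complete one has weight $W\rho^{U(z)}\ge W\beta$, and the other $L$ have weight at most one. By Eq.~\eqref{eq:faults} applied to the root, the faulty tapes have total weight at most one. Since $L+1\le W\beta/a$, the sum $f(z)=\sum_y\psi_z(y)$ satisfies
\begin{equation}\label{eq:f}
W\rho^{U(z)}\le f(z)\le(1+1/a)W\rho^{U(z)}\le2W.
\end{equation}

In Eq.~\eqref{eq:tape}, the factors other than the power of $\eta$ have a product in $[\beta^2,W]$. Hence the descendants of $y$ have total weight at most $(L+2)W\beta^{-2}\psi_z(y)$, and the parent of $y$ has weight at least $\beta^2\psi_z(y)/W$. Joining each tape to the root along the tree now gives
\begin{equation}\label{eq:tapeP}
\sum_y\psi_z(y)(h(y)-h(\bot))^2\le C_1\cE_{\psi_z}(h),\qquad C_1=L(L+2)W^2\beta^{-4}.
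\end{equation}

\emph{Step 2: the replicas.} Write $\bz=(z^1,\dots,z^a)$, and let $\nu(\bz)$ be the sum of $w$ over all tapes. By Eq.~\eqref{eq:f}, $W^a\nu_0\le\nu\le3W^a\nu_0$, where
\[
\nu_0(\bz)=\prod_{k=1}^a\rho^{U(z^k)}\prod_{k=2}^a\eta^{|z^k-z^{k-1}|}.
\]
The \emph{sweep} $(k,i)$ flips bit $i$ in replicas $k,\dots,a$. It changes the first product by a factor in $[\beta^c,\beta^{-c}]$. If $k\ge2$, it creates or removes the disagreement in bit $i$ between replicas $k-1$ and $k$. It affects no other disagreement between adjacent replicas.

Let $\Omega_0$ be the set on which all replicas agree. There $\nu_0$ coincides with $\mu$, and an edge of $\{0,1\}^a$ corresponds to a sweep $(1,i)$. Outside $\Omega_0$, let $\phi$ apply a sweep that removes a disagreement. Then $\nu_0(\bz)\le\eta\beta^{-c}\nu_0(\phi(\bz))$. Each point has at most $a^2$ preimages, and $a^2\eta\beta^{-c}\le1/4$.

Lemma~\ref{lem:drain} gives $Z(\mu)\le Z(\nu_0)\le\frac43Z(\mu)$, which proves the bounds on $Z(w)=Z(\nu)$. It also gives
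\[
\cV_{\nu_0}(h)\le(2\kappa(\mu)+4)\sum_{\text{sweeps }\sigma}\ \sum_{\bz}\nu_0(\bz)(h(\bz)-h(\sigma\bz))^2.
\]
Carry out a sweep by at most $a$ single flips, starting from replica $a$. Each state on this path is $\bz$ or its image under a sweep, so it has weight at least $\eta\beta^c\nu_0(\bz)$. For a fixed sweep, each edge is used by at most two starting points. Each inner sum is therefore at most $2a\cE_{\nu_0}(h)/(\eta\beta^c)$, and
\begin{equation}\label{eq:nuP}
\kappa(\nu)\le3\kappa(\nu_0)\le\frac{6a^3(2\kappa(\mu)+4)}{\eta\beta^c}.
\end{equation}

\emph{Step 3: the whole network.} Normalize $w$ and $\nu$ to probability distributions, and write $\cE=\cE_w(h)$. Given $\bz$, the tapes are independent, and tape $k$ has law $\psi_{z^k}/f(z^k)$. Let $h_k$ be $h$ evaluated with tape $k$ replaced by the blank tape. Let $\bar h$ and $\bar h_k$ be the conditional means of $h$ and $h_k$ given $\bz$. Applying Eq.~\eqref{eq:tapeP} to each tape, with all other variables fixed, yields
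\begin{equation}\label{eq:hk}
\sum_k\langle(h-h_k)^2\rangle_w\le C_1\cE.
\end{equation}
Since $h_k$ does not depend on tape $k$, the Efron--Stein inequality gives $\langle\Var(h\mid\bz)\rangle_\nu\le C_1\cE$.

It remains to bound $\cE_\nu(\bar h)$. If $\bz$ and $\bz'$ differ in one bit of replica $k$, then
\[
(\bar h(\bz)-\bar h(\bz'))^2\le3(\bar h(\bz)-\bar h_k(\bz))^2+3(\bar h(\bz')-\bar h_k(\bz'))^2+3(\bar h_k(\bz)-\bar h_k(\bz'))^2.
\]
Multiply by $\min\{\nu(\bz),\nu(\bz')\}$ and sum over edges. Each $\bz$ meets $a$ edges in replica $k$. By Jensen's inequality and Eq.~\eqref{eq:hk}, the first two terms together contribute at most $3aC_1\cE$.

For the third term, the tapes $y^{-k}$ other than tape $k$ have the same conditional law $Q$ under $\bz$ and $\bz'$. Hence
\[
(\bar h_k(\bz)-\bar h_k(\bz'))^2\le\sum_{y^{-k}}Q(y^{-k})\bigl(h(\bz,\bot,y^{-k})-h(\bz',\bot,y^{-k})\bigr)^2.
\]
We have $\psi_{z^k}(\bot)=1$, so Eq.~\eqref{eq:f} gives $w(\bz,\bot,y^{-k})\ge\nu(\bz)Q(y^{-k})/(2W)$, and likewise for $\bz'$. The third term thus contributes at most $6W\cE$.

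The law of total variance now gives $\kappa(w)\le C_1+(3aC_1+6W)\kappa(\nu)$, and Eq.~\eqref{eq:nuP} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:count}}
Take $\rho=(1+1/a)^{-\lceil\log_2(4a)\rceil}$, so that $(8a)^{-2}\le\beta\le1/(4a)$. Compute Eq.~\eqref{eq:U} by a circuit whose wiring depends only on $\lambda$, with the key supplied by constant gates. Let $w_1$ be the network given by Theorem~\ref{thm:local}, let $n_1$ be its number of variables, and put $\delta=\eta^6/3$. By Theorems~\ref{thm:energy} and~\ref{thm:local},
\[
W^a|S|\le Z(w_1)\le12aD\,W^a|S|.
\]
Moreover, $n_1$, $1/\delta$ and $\kappa(w_1)$ are all at most some fixed positive integer power $\Lambda$ of $\lambda$.

Let $w$ consist of $m=\Lambda^{\lceil5/\gamma\rceil}$ disjoint copies of $w_1$. Then $n=mn_1$ and $\Lambda^5\le n^\gamma$. In particular, $\delta\ge n^{-\gamma}$ and $m\ge n^{1-\gamma}$.

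Put $Z_0=(W^aP\,2^{\lfloor\lambda/2\rfloor})^m$. For large $\lambda$, a small key gives
\[
Z(w)/Z_0\le(12aD\,2^{-\lfloor\lambda/2\rfloor})^m\le\exp(-m),
\]
and a large key gives $Z(w)/Z_0\ge(P\,2^{-\lfloor\lambda/2\rfloor})^m\ge\exp(m)$. This proves parts~2 and~3.

The Gibbs sampler of one copy moves along each edge with probability at least $\delta/n_1$. Its spectral gap is therefore at least $\omega=1/(n_1\Lambda^2)$. Its transition matrix is an average of orthogonal projections, so its eigenvalues are nonnegative. Every state has probability at least $\delta^{n_1}$. After $t_1$ steps, its distance from stationarity is thus at most $\delta^{-n_1}(1-\omega)^{t_1}$ \citep[Chapter~12]{lp}.

In $t$ steps of the full sampler, each copy receives a $\mathrm{Binomial}(t,1/m)$ number of updates. Given these numbers, the copies evolve independently. The total variation distance from stationarity is therefore at most
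\[
m\delta^{-n_1}(1-\omega/m)^t\le n\exp\bigl(\Lambda^2-t/(n\Lambda^2)\bigr).
\]
For large $\lambda$ this is below $1/4$ at $t=n\Lambda^5\le n^{1+\gamma}$, which proves part~1.

Finally, comparing an accurate estimate of $\log Z(w)$ with $\log Z_0$ would distinguish small from large keys, contrary to Theorem~\ref{thm:group}. \qed

\subsection*{Proof of Theorem~\ref{thm:learn}}
Constants in this proof depend only on $b$. Any conditional distribution of $X_i$ given other variables is an average of full conditionals. Hence every assignment to $k$ variables has probability at least $\delta^k$. Let
\[
\zeta^2=C\,\delta^{-(2b+1)}\log(nN/\alpha)/N
\]
for a large constant $C$. We have $\zeta\le1/10$ if $C_b$ is large enough. By the Chernoff bound and a union bound, with probability at least $1-\alpha$ the ratio $p^D/p^*$ lies in $[1-\zeta,1+\zeta]$ for all assignments to at most $2b+1$ variables. Assume this event. Then for every $I\not\ni i$ with $|I|\le2b$,
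\begin{equation}\label{eq:ratio}
\left|\frac{p^D(x_i\mid x_I)}{p^*(x_i\mid x_I)}-1\right|\le3\zeta.
\end{equation}
In particular, the tables are positive.

Fix $i$. Let $B$ be the set of variables on which the true full conditional depends, let $J$ be the selected set, and put $I=B\cup J$. Write $\hat H_A=H(p^D(X_i\mid X_A))$. For $A\subseteq I$,
\begin{equation}\label{eq:entropy}
\hat H_A-\hat H_I=\sum_{x_I}p^D(x_I)\,KL\bigl(p^D(X_i\mid x_I)\,\|\,p^D(X_i\mid x_A)\bigr).
\end{equation}
Since $p^*(X_i\mid x_I)=p^*(X_i\mid x_B)$, Eq.~\eqref{eq:ratio} and the inequality $KL\le\chi^2$ give $\hat H_B-\hat H_I=O(\zeta^2)$. By the choice of $J$, we have $\hat H_J\le\hat H_B+3^b(\log N)/N$. Hence $\hat H_J-\hat H_I=O(\zeta^2)$.

Every $p^D(x_I)$ is at least $\delta^{2b}/2$. Eq.~\eqref{eq:entropy} with $A=J$, Pinsker's inequality and Eq.~\eqref{eq:ratio} now show that
\[
TV\bigl(\theta_i(X_i\mid x_J),\ p^*(X_i\mid x_{-i})\bigr)=O(\zeta\delta^{-b})\qquad\text{for every }x.
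\]
Using $KL\le\chi^2$ again, the divergence from the first of these distributions to the second is $O(\zeta^2\delta^{-2b-1})$.

Run the learned and the genuine sampler for $T$ steps from the same state. By the chain rule, the divergence between the laws of their trajectories is $O(T\zeta^2\delta^{-2b-1})$. This is at most $\varepsilon^2/2$ if $C_b$ is large enough, so the final states are within $\varepsilon/2$ in total variation. The genuine sampler is within $2^{-k}$ of $p^*$ after $k$ mixing times \citep[Section~4.5]{lp}, and hence within $\varepsilon/2$ at time $T$. Thus $TV(p^T,p^*)\le\varepsilon$ from every initial state. For $t>T$, condition on the state at time $t-T$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
With $b=12$, Theorem~\ref{thm:count} gives $\tau\delta^{-(4b+2)}\le n^{1+51\gamma/60}$. Part~1 therefore follows from Theorem~\ref{thm:learn} with $\alpha=1/n$.

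Let $\Delta=n^{1-\gamma/60}$. Given a key of either type, an efficient test can build $w$ and $Z_0$. By Gibbs sampling, it can also draw independent samples that are each within $2^{-\lambda}$ of $p^*=w/Z(w)$. It can therefore run the learner and evaluate its output on fresh samples, with negligible error in distribution. By Theorem~\ref{thm:group}, the acceptance probabilities of any such test on small and large keys differ negligibly.

\emph{Part 3.} For the learned variational model, put
\[
\Phi=\langle\bar\ell+\log w\rangle_{p^*}=\text{excess loss}+\log Z(w).
\]
Both $\ell$ and $\log w$ are polynomially bounded. By Hoeffding's inequality, the test can estimate $\Phi-\log Z_0$ within $1$, except with negligible probability. Let it accept if the estimate is at least $\Delta-1$.

For large keys, $\Phi\ge\log Z(w)\ge\log Z_0+\Delta$, so the test accepts except with negligible probability. It must then do the same for small keys. For a small key, an accurate estimate that leads to acceptance implies
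\begin{equation}\label{eq:excess}
\text{excess loss}=\Phi-\log Z(w)\ge2\Delta-2.
\end{equation}
This is at least $n^{1-\gamma}$ for large $\lambda$.

\emph{Part 2.} Let $q'$ be the equal mixture of $q$ and the uniform distribution. Let $\ell(x)$ be an upper approximation of $-\log q'(x)$ with error at most one. This is a variational model with excess loss at most $KL(p^*\|q)+2$. By Eq.~\eqref{eq:excess}, $KL(p^*\|q)\ge2\Delta-4\ge n^{1-\gamma}$ except with negligible probability.

For total variation, consider the efficiently recognizable set $A=\{x\mid q(x)\ge w(x)/Z_0\}$, and let the test accept if a fresh sample lies in $A$. For large keys,
\[
p^*(A)\le q(A)Z_0/Z(w)\le\exp(-\Delta).
\]
Hence $\mathbb E\,p^*(A)$ is negligible for small keys as well. For small keys, $1-q(A)\le Z(w)/Z_0\le\exp(-\Delta)$. Therefore $TV(q,p^*)\ge1-\exp(-\Delta)-p^*(A)$. \qed

\subsection*{Proof of Theorem~\ref{thm:inference}}
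Let $r_i$ be the mixture of $\hat p_i$ with the uniform distribution, giving the latter weight $1/n$. Then $r_i\ge1/(3n)$. The loss $\ell=-\sum_i\log r_i(x_i)$, approximated from above within one, is a variational model. Indeed, Jensen's inequality gives $\exp(-\bar\ell(x))\le\prod_i\mathbb E\,r_i(x_i)$, and this product sums to one over $x$.

For $s\ge s'>0$ we have $s\log(s/s')\le(s-s')(1+\log(s/s'))$. Writing $p_i=p^*(X_i\mid x_{<i})$ and dropping the negative terms of the divergence, we obtain
\[
KL(p_i\|r_i)\le(1+\log(3n))\,TV(p_i,r_i)\le(1+\log(3n))\bigl(TV(p_i,\hat p_i)+1/n\bigr).
\]
The excess loss is at most $1+\sum_i\mathbb E\,KL(p_i\|r_i)$. If the average error were below $n^{-2\gamma}$, this would be at most $1+(1+\log(3n))(n^{1-2\gamma}+1)$, which is less than $n^{1-\gamma}$ for large $n$. By part~3 of Theorem~\ref{thm:main}, that happens only with negligible probability. \qed

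\end{document}
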